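\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{A Short Stability Proof for Lyapunov-Based Graph Neural
Network Control of Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) with online weight updates allow a team of
agents to track a target with unknown dynamics. The stability theorem
of Fallin, Nino, Patil, Bell, and Dixon states that, for a bounded
target, a connected network that senses it, and suitable gains and
initial conditions, the closed-loop errors converge exponentially to a
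ball. Their proof bounds the first and second derivatives of each
architecture layer by layer. This paper gives a short proof with no
Taylor expansion and no layerwise estimate, valid for every
continuously differentiable architecture. The control laws, convergence
rate, and ultimate bound are unchanged. The comparison function in the
gain condition, previously only asserted to exist, is given by a
formula. The original function may still be used when the ideal weights
agree across nodes. Otherwise, the formula accounts for a consensus
term that the original proof omits. For locally Lipschitz target
dynamics, high feedback gains are shown to meet the gain condition for
any bounded set of initial errors.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that cooperate to track a target seldom have a
model of the target or of their effect on one another. Adaptive neural
network controllers estimate these dynamics during operation. Their
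stability analysis is complicated by the nonlinear way in which the
hidden weights enter the network.

The usual remedy is to linearize the network in its weights and bound
the remainder. This was done for one hidden layer in \cite{Lewis} and
for deep neural networks (DNNs) in \cite{Patil22}. Fallin, Nino, Patil,
Bell, and Dixon \cite{Fallin} extended the approach to graph neural
networks (GNNs) and graph attention networks (GATs). Their main result,
\cite[Theorem 1]{Fallin}, is an exponential estimate for the errors of
a distributed observer, a controller, and two update laws. Its proof
rests on recursive Jacobian formulas \cite[Lemmas 1 and 2]{Fallin} and
on separate Hessian estimates for the two architectures
\cite[Lemmas 5 and 6]{Fallin}.

Related results take the same route. Explicit Hessian bounds for DNNs
are derived in \cite{Patil25}, and a remainder bound of this type is
used for residual networks in \cite{Nino}. The GNN controller of
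\cite{Gardenswartz}, which addresses a different problem, relies on
\cite[Lemma 5]{Fallin}. We know of no other proof of
\cite[Theorem 1]{Fallin}.

In this work, the theorem is proved without any of the six lemmas of
\cite{Fallin} and without its convexity assumption on the loss. Two
observations suffice. First, Hessian estimates serve to show that the
remainder is quadratically small, and the theorem does not need this.
Its ultimate bound already contains a positive constant, against which
a merely bounded residual can be completed to a square. We therefore
define the residual by subtraction and bound it by its maximum on a
compact set. Second, after a change of sign the observer and controller
errors obey the same equations, so one computation treats both.

The control laws, Lyapunov function, and constants below are those of
\cite{Fallin}, and the tools are classical. Estimating the remainder as
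a difference of lower-order terms goes back at least to \cite{Lewis},
and constant bounds on it appear in \cite{Patil22,Akbari}. Projection
and damping by completion of squares are found in \cite{Krstic}, the
$\sigma$-modification estimate in \cite{Ioannou}, and high-gain
domination on compact sets in \cite{Teel}. The feedback gain is also
used to absorb the remainder in \cite{Nino,Gardenswartz}. The
contribution here is to show that these tools alone give the
quantitative statement of \cite{Fallin}.

That statement assumes a bounded target with Lipschitz dynamics on a
ball and a connected network that senses the target. Its gain condition
and set of initial conditions involve a function $\rho$, for which we
give a formula. One step of the original proof requires the ideal
weights to be equal at all nodes. In that case our theorem covers the
function $\rho$ of \cite{Fallin} as well. In general a consensus term
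must be included in $\rho$ or in the ultimate bound
(Remark~\ref{rem:source} and Section~\ref{sec:example}). For locally
Lipschitz target dynamics, we also show that high gains satisfy the
gain condition for any bounded set of initial errors.

\section{Preliminaries}

\subsection{Notation}

Norms are Euclidean or spectral, $[N]\triangleq\{1,\ldots,N\}$, and
$\mathbf{1}$ is the vector of ones. Dropping the node index $i$ stacks
vectors into a column and matrices into a block-diagonal matrix.

We use the projection operator of \cite[Appendix E]{Krstic}. Let
$\mathcal{P}:\R^{p}\to\R$ be smooth and convex, with $\mathcal{P}(0)<0$
and $\Pi\triangleq\{\mathcal{P}\le1\}$ compact. For a symmetric positive
definite gain $\Gamma$, let
$\proj(a,b)\triangleq a-\nu\Gamma\nabla\mathcal{P}(b)$, where $\nu=0$
if $\mathcal{P}(b)\le0$, and otherwise
\[
\nu=\min\{1,\mathcal{P}(b)\}\,
\frac{\max\{0,\nabla\mathcal{P}(b)^{\top}a\}}
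{\nabla\mathcal{P}(b)^{\top}\Gamma\nabla\mathcal{P}(b)}.
\]
This map is continuous, because $\nabla\mathcal{P}\ne0$ where
$\mathcal{P}\ge0$. If $\mathcal{P}(b)\ge1$, then
$\nabla\mathcal{P}(b)^{\top}\proj(a,b)\le0$, so solutions of
$\dot b=\proj(a,b)$ cannot leave $\Pi$. If $\mathcal{P}(b^{*})\le0$ and
$\nu>0$, convexity gives $(b^{*}-b)^{\top}\nabla\mathcal{P}(b)\le0$.
Hence, whenever $\mathcal{P}(b^{*})\le0$,
\begin{equation}
-(b^{*}-b)^{\top}\Gamma^{-1}\proj(a,b)
\le-(b^{*}-b)^{\top}\Gamma^{-1}a.\label{eq:proj}
\end{equation}

\subsection{Graphs}

Let $G$ be an undirected graph on $[N]$ with Laplacian
$\mathcal{L}_{G}$. The neighbors of $i$ form the set $\mathcal{N}_{i}$,
and the other nodes within $k$ hops of $i$ form $\mathcal{N}_{i}^{k}$.
A bar over either set adds $i$ itself. The matrix
$\mathcal{J}\triangleq\mathcal{L}_{G}\otimes I_{p}$ is positive
semidefinite.

\section{Graph Neural Network Architectures}

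Node $i$ receives an input $\kappa_{i}$, sets
$\phi_{i}^{(-1)}\triangleq[\kappa_{i}^{\top},1]^{\top}$, and computes
\[
\phi_{i}^{(j)}\triangleq\sigma^{(j)}\Big(W_{i}^{(j)\top}
\sum_{m\in\bar{\mathcal{N}}_{i}}\beta_{i,m}^{(j)}\phi_{m}^{(j-1)}\Big)
\]
for $j=0,\ldots,k-1$. Its output is
$\phi_{i}\triangleq W_{i}^{(k)\top}\phi_{i}^{(k-1)}\in\R^{n}$. The map
$\sigma^{(j)}$ applies a smooth, bounded activation with bounded
derivative to each entry and then appends a $1$. In the GNN,
$\beta_{i,m}^{(j)}=1$. In the GAT, $\beta_{i,m}^{(j)}$ is the softmax
over $m\in\bar{\mathcal{N}}_{i}$ of the scores
\[
a_{i}^{(j)\top}\begin{bmatrix}W_{i}^{(j)\top}\phi_{i}^{(j-1)}\\
W_{i}^{(j)\top}\phi_{m}^{(j-1)}\end{bmatrix}.
\]
The vector $\theta_{i}\in\R^{p}$ collects the weights $W_{i}^{(j)}$ and
$a_{i}^{(j)}$, and $\Phi(\kappa,\theta)$ is the stack of the outputs
$\phi_{i}$. As a composition of smooth maps, $\Phi$ is of class
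$C^{1}$. The stability proof uses no other property of it.

\section{Problem Formulation}

\subsection{System Dynamics and Network Topology}

The target and the agents have positions $q_{0},q_{i}\in\R^{n}$ and
obey
\begin{equation}
\ddot q_{0}=f(Q_{0}),\qquad\ddot q_{i}=h(R_{i})+u_{i},\quad i\in[N].
\label{eq:plant}
\end{equation}
Here $Q_{i}\triangleq[q_{i}^{\top},\dot q_{i}^{\top}]^{\top}$, and
$R_{i}\in\R^{2nN}$ has $m$th block $Q_{m}$ if
$m\in\bar{\mathcal{N}}_{i}$ and zero otherwise. The functions $f$ and
$h$ are unknown, and $h$ is continuous.

\begin{assumption}\label{ass:target}
For all $t\ge t_{0}$, $\norm{q_{0}(t)}\le\bar q_{0}$ and
$\norm{\dot q_{0}(t)}\le\bar{\dot q}_{0}$.
\end{assumption}

Let $\bar Q\triangleq\bar q_{0}+\bar{\dot q}_{0}$. For gains
$\alpha_{1},\alpha_{2}>0$ and $s\ge0$, define
\begin{align*}
\mathcal{Y}_{1}(s)&\triangleq\{v\in\R^{2n}:
\norm{v}\le2\bar Q+(2+\alpha_{1})s\},\\
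\mathcal{Y}_{2}(s)&\triangleq\{v\in\R^{2nN}:
\norm{v}\le N(\bar Q+(3+\alpha_{1}+\alpha_{2})s)\}.
\end{align*}

\begin{assumption}\label{ass:lip}
The function $f$ is $L$-Lipschitz on $\mathcal{Y}_{1}(c_{\zeta})$,
where $c_{\zeta}>0$ is the radius specified in
Section~\ref{sec:stability}.
\end{assumption}

Let $b_{i}=1$ if agent $i$ measures the target's relative position and
velocity, and $b_{i}=0$ otherwise.

\begin{assumption}\label{ass:graph}
The graph $G$ is connected, and some $b_{i}=1$.
\end{assumption}

The quadratic form of $\mathcal{L}_{G}+\operatorname{diag}(b)$ is
$\sum_{\text{edges}}(v_{i}-v_{j})^{2}+\sum_{i}b_{i}v_{i}^{2}$, which
vanishes only at $v=0$. Thus
$\mathcal{H}\triangleq(\mathcal{L}_{G}+\operatorname{diag}(b))\otimes I_{n}$
is positive definite.

\subsection{Objective}

Agent $i$ keeps an estimate
$\hat Q_{0,i}\triangleq[\hat q_{0,i}^{\top},\dot{\hat q}_{0,i}^{\top}]^{\top}$
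of $Q_{0}$. Throughout, $y=1$ labels the observer and $y=2$ the
controller. Define
\begin{equation}
\begin{gathered}
x_{1,i}\triangleq q_{0}-\hat q_{0,i},\qquad
x_{2,i}\triangleq q_{i}-\hat q_{0,i},\\
r_{y}\triangleq\dot x_{y}+\alpha_{y}x_{y}.
\end{gathered}\label{eq:errors}
\end{equation}
The objective is to regulate these errors, and with them
$q_{0}-q_{i}=x_{1,i}-x_{2,i}$. In the notation of \cite{Fallin},
$x_{1}=\tilde q$, $x_{2}=-\hat e$, and $r_{2}$ has the opposite sign.
No norm is affected.

\section{Control Synthesis}

This section restates the design of \cite{Fallin} in a form common to
both loops. Let $M_{1}\triangleq\mathcal{H}$ and
$M_{2}\triangleq I_{nN}$, and let $\underline{\mu}_{y}$ and
$\bar\mu_{y}$ be the least and greatest eigenvalues of $M_{y}$.

\subsection{Observer and Controller Design}

Two networks $\Phi_{1}$ and $\Phi_{2}$, possibly of different sizes,
have inputs $\kappa_{1,i}\triangleq\hat Q_{0,i}$ and
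$\kappa_{2,i}\triangleq R_{i}$ and weight estimates $\hat\theta_{1}$ and
$\hat\theta_{2}$. Evaluating at $(\kappa_{y},\hat\theta_{y})$, define
\begin{align*}
\Psi_{y,i}&\triangleq\phi_{y,i}+\sum_{j\in\mathcal{N}_{i}^{k-1}}
\nabla_{\theta_{j}}\phi_{y,i}\,(\hat\theta_{y,i}-\hat\theta_{y,j}),\\
Y_{y,i}&\triangleq\sum_{j\in\bar{\mathcal{N}}_{i}^{k-1}}
\nabla_{\theta_{j}}\phi_{y,i}\in\R^{n\times p}.
\end{align*}
Both are continuous in $(\kappa_{y},\hat\theta_{y})$. With gains
$k_{1},k_{2}>0$, the observer and controller are
\begin{equation}
\ddot{\hat q}_{0}=\Psi_{1}+k_{1}\mathcal{H}r_{1},\qquad
u=\ddot{\hat q}_{0}-\Psi_{2}-k_{2}r_{2}.\label{eq:control}
\end{equation}

\subsection{Adaptive Update Law Design}

With $k_{3},k_{4}>0$ and symmetric positive definite gains
$\Gamma_{y,i}$, which are also used in the projection, the update laws
are
\begin{equation}
\begin{gathered}
\dot{\hat\theta}_{y,i}=\proj(\aleph_{y,i},\hat\theta_{y,i}),\qquad
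\hat\theta_{y,i}(t_{0})\in\Pi,\\
\aleph_{y}\triangleq\Gamma_{y}\big(Y_{y}^{\top}M_{y}r_{y}
-k_{y+2}(I+\mathcal{J})\hat\theta_{y}\big).
\end{gathered}\label{eq:update}
\end{equation}
Thus $\hat\theta_{y}\in\Pi^{N}$ at all times, and only such states are
considered below.

\subsection{Closed-Loop Error System}

Let $F_{1}(\kappa)$ and $F_{2}(\kappa)$ be the stacks of
$f(\kappa_{i})$ and $h(\kappa_{i})$. The ideal weights $\theta_{y}^{*}$
may be any constant vectors with
\begin{equation}
\begin{gathered}
\norm{\theta_{y}^{*}}\le\bar\theta,\qquad
\mathcal{P}(\theta_{y,i}^{*})\le0\quad(i\in[N]),\\
\norm{F_{y}(\kappa)-\Phi_{y}(\kappa,\theta_{y}^{*})}\le\bar\varepsilon_{y}
\quad\text{for }\kappa\in\mathcal{Y}_{y}(c_{\zeta})^{N}.
\end{gathered}\label{eq:ideal}
\end{equation}
A finite $\bar\varepsilon_{y}$ exists by continuity. In \cite{Fallin},
$\theta_{y}^{*}$ minimizes a loss that is assumed to be strictly
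convex, but only (\ref{eq:ideal}) is needed here. Let
$\tilde\theta_{y}\triangleq\theta_{y}^{*}-\hat\theta_{y}$, and define
the residual
\begin{equation}
\chi_{y}\triangleq\Phi_{y}(\kappa_{y},\theta_{y}^{*})-\Psi_{y}
-Y_{y}\tilde\theta_{y}.\label{eq:chi}
\end{equation}

By (\ref{eq:plant}) and (\ref{eq:control}),
$\ddot x_{y}=g_{y}-\Psi_{y}-k_{y}M_{y}r_{y}$, where
$g_{1}\triangleq\mathbf{1}\otimes f(Q_{0})$ and
$g_{2}\triangleq F_{2}(\kappa_{2})$. With
$d_{y}\triangleq g_{y}-\Phi_{y}(\kappa_{y},\theta_{y}^{*})$, both loops
therefore satisfy
\begin{equation}
\begin{aligned}
\dot x_{y}&=r_{y}-\alpha_{y}x_{y},\\
\dot r_{y}&=Y_{y}\tilde\theta_{y}+\chi_{y}+d_{y}-k_{y}M_{y}r_{y}
+\alpha_{y}r_{y}-\alpha_{y}^{2}x_{y}.
\end{aligned}\label{eq:loop}
\end{equation}

\section{Stability Analysis}\label{sec:stability}

Let $\zeta$ be the stack of
$x_{1},x_{2},r_{1},r_{2},\tilde\theta_{1},\tilde\theta_{2}$. Under
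Assumption~\ref{ass:target},
\begin{equation}
\norm{\zeta}\le s\quad\Longrightarrow\quad
\kappa_{y}\in\mathcal{Y}_{y}(s)^{N}.\label{eq:inputs}
\end{equation}
Indeed, (\ref{eq:errors}) gives
$\norm{\hat Q_{0,i}}\le\bar Q+(2+\alpha_{1})s$ and
$\norm{Q_{i}}\le\bar Q+(2\sqrt2+\alpha_{1}+\alpha_{2})s$.

Consider $V\triangleq V_{1}+V_{2}$, where
\[
V_{y}\triangleq\tfrac12\big(\norm{x_{y}}^{2}+r_{y}^{\top}M_{y}r_{y}
+\tilde\theta_{y}^{\top}\Gamma_{y}^{-1}\tilde\theta_{y}\big).
\]
Let $2\lambda_{1}$ and $2\lambda_{2}$ be the least and greatest
eigenvalues of
$\operatorname{blkdiag}(I,\mathcal{H},\Gamma_{1}^{-1},\Gamma_{2}^{-1})$,
so that
\begin{equation}
\lambda_{1}\norm{\zeta}^{2}\le V\le\lambda_{2}\norm{\zeta}^{2}.
\label{eq:sandwich}
\end{equation}

Fix $\epsilon_{1},\ldots,\epsilon_{4},\lambda_{4}>0$. Let
$(\ell_{1},\eta_{1})\triangleq(NL,\epsilon_{1})$,
$(\ell_{2},\eta_{2})\triangleq(0,1/\epsilon_{2})$,
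$A_{y}\triangleq1+\alpha_{y}^{2}\bar\mu_{y}$, and
$B_{y}\triangleq\ell_{y}\bar\mu_{y}(1+\alpha_{y})$. Define
\begin{align*}
c_{x,y}&\triangleq\alpha_{y}-\frac{A_{y}}{2\eta_{y}}
-\frac{B_{y}}{2\epsilon_{3}},\\
c_{r,y}&\triangleq\frac{k_{y}\underline{\mu}_{y}^{2}}{2}
-(\alpha_{y}+\ell_{y})\bar\mu_{y}
-\frac{A_{y}\eta_{y}+B_{y}\epsilon_{3}}{2},\\
\lambda_{3}&\triangleq\min_{y}\min\{c_{x,y},\,c_{r,y},\,k_{y+2}/2\},\\
\delta&\triangleq\frac{N(1+\bar\mu_{1})}{2\epsilon_{4}},\\
\upsilon&\triangleq
\frac{\bar\mu_{1}^{2}\bar\varepsilon_{1}^{2}}{2\underline{\mu}_{1}^{2}k_{1}}
+\frac{\bar\varepsilon_{2}^{2}}{2k_{2}}
+\frac{k_{3}+k_{4}}{2}\bar\theta^{2}+\delta.
\end{align*}
The numbers $\lambda_{1},\lambda_{2},\lambda_{3},\upsilon$ are exactly
those of \cite{Fallin}. The five sequential conditions imposed there on
$\epsilon_{3},\epsilon_{1},\epsilon_{2},k_{1},k_{2}$ are together
equivalent to $\lambda_{3}>0$, so they are contained in
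(\ref{eq:gain}) below.

The residual and the weight consensus enter $\dot V$ through
\[
w_{y}\triangleq r_{y}^{\top}M_{y}\chi_{y}
+k_{y+2}\tilde\theta_{y}^{\top}\mathcal{J}\hat\theta_{y}.
\]
By (\ref{eq:chi}), $\chi_{y}$ is a continuous function of
$(\kappa_{y},\hat\theta_{y},\theta_{y}^{*})$. Let $m_{y}(s)$ be the
maximum of $\norm{M_{y}\chi_{y}}$ over the compact set
\[
\mathcal{Y}_{y}(s)^{N}\times\Pi^{N}\times
\{\theta:\norm{\theta}\le\bar\theta\}.
\]
The function $m_{y}$ is continuous and nondecreasing, and does not
depend on $f$, $h$, or $k_{1},\ldots,k_{4}$. Choose
$\Delta\ge\max_{y}\norm{\mathcal{J}\theta_{y}^{*}}$, for instance
$\Delta=\norm{\mathcal{J}}\bar\theta$, and define
\[
\rho_{0}(s)\triangleq\max_{y}\max\Big\{
\frac{m_{y}(s)^{2}}{\delta}-(c_{r,y}-\lambda_{3}),\
\frac{k_{y+2}^{2}\Delta^{2}}{\delta}\Big\}.
\]

\begin{lem}\label{lem:residual}
Let Assumption~\ref{ass:target} hold. At every state where a function
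$\rho$ satisfies $\rho(\norm{\zeta})\ge\rho_{0}(\norm{\zeta})$,
\begin{equation}
\sum_{y}\big(w_{y}-(c_{r,y}-\lambda_{3})\norm{r_{y}}^{2}\big)
\le\delta+\rho(\norm{\zeta})\norm{\zeta}^{2}.\label{eq:rho}
\end{equation}
\end{lem}
\begin{IEEEproof}
This is a completion of squares, written out in the Appendix.
\end{IEEEproof}

Let $\rho:\R_{\ge0}\to\R_{\ge0}$ be continuous, strictly increasing,
and unbounded. An example with $\rho\ge\rho_{0}$ is
$\rho(s)=\rho_{0}(s)+\epsilon s$ for any $\epsilon>0$. The gain
condition is
\begin{equation}
\lambda_{3}>\lambda_{4}+
\rho\Big(\sqrt{\tfrac{\lambda_{2}\upsilon}{\lambda_{1}\lambda_{4}}}\Big).
\label{eq:gain}
\end{equation}
As in \cite{Fallin}, let
$c_{\zeta}\triangleq\rho^{-1}(\lambda_{3}-\lambda_{4})$ and
\begin{align*}
\mathcal{D}&\triangleq\{z:\norm{z}\le c_{\zeta}\},\\
\mathcal{S}&\triangleq\big\{z:\norm{z}<
\sqrt{\lambda_{1}/\lambda_{2}}\,c_{\zeta}
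-\sqrt{\upsilon/\lambda_{4}}\big\},\\
\mathcal{U}&\triangleq\big\{z:\norm{z}\le
\sqrt{\lambda_{2}\upsilon/(\lambda_{1}\lambda_{4})}\big\}.
\end{align*}

\begin{thm}\label{thm:main}
Consider (\ref{eq:plant}) with the observer and controller
(\ref{eq:control}) and the update laws (\ref{eq:update}), where
$\Phi_{1}$ and $\Phi_{2}$ are GNNs, GATs, or any other $C^{1}$ maps.
Let Assumptions \ref{ass:target}--\ref{ass:graph}, (\ref{eq:ideal}),
and (\ref{eq:gain}) hold, with $\rho\ge\rho_{0}$ on $[0,c_{\zeta}]$ or,
more generally, with any $\rho$ as above that satisfies (\ref{eq:rho})
on $\mathcal{D}$. Then every maximal solution with
$\zeta(t_{0})\in\mathcal{S}$ exists for all $t\ge t_{0}$, remains in
$\mathcal{D}$, and converges exponentially to $\mathcal{U}$ in the
sense that
\begin{equation}
\norm{\zeta(t)}^{2}\le\frac{\lambda_{2}}{\lambda_{1}}
\Big(\frac{\upsilon}{\lambda_{4}}
+e^{-\frac{\lambda_{4}}{\lambda_{2}}(t-t_{0})}
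\Big(\norm{\zeta(t_{0})}^{2}-\frac{\upsilon}{\lambda_{4}}\Big)\Big).
\label{eq:main}
\end{equation}
The signals $u$, $\ddot{\hat q}_{0}$, $\hat\theta_{y}$, and
$\dot{\hat\theta}_{y}$ are bounded.
\end{thm}

\begin{IEEEproof}
Let $\zeta\in\mathcal{D}$. Fix $y$, and omit it from the signals and
from $M$, $\alpha$, $\ell$, $\bar\mu$, and $\bar\varepsilon$.
Differentiate $V_{y}$ along (\ref{eq:update}) and (\ref{eq:loop}), and
apply (\ref{eq:proj}) at each node. The terms
$\pm r^{\top}MY\tilde\theta$ cancel, leaving
\begin{align*}
\dot V_{y}\le{}&-\alpha\norm{x}^{2}+x^{\top}(I-\alpha^{2}M)r
+\alpha r^{\top}Mr\\
&-k_{y}\norm{Mr}^{2}+r^{\top}Md
+k_{y+2}\tilde\theta^{\top}\hat\theta+w_{y}.
\end{align*}
By (\ref{eq:inputs}), (\ref{eq:ideal}), and Assumption~\ref{ass:lip},
\[
\norm{d}\le\bar\varepsilon+\ell(\norm{x}+\norm{\dot x})
\le\bar\varepsilon+\ell\norm{r}+\ell(1+\alpha)\norm{x}.
\]
Consequently,
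\begin{align*}
r^{\top}Md&\le\frac{k_{y}}{2}\norm{Mr}^{2}
+\frac{\bar\varepsilon^{2}}{2k_{y}}
+\ell\bar\mu\norm{r}^{2}+B_{y}\norm{x}\norm{r}.
\end{align*}
Also $x^{\top}(I-\alpha^{2}M)r\le A_{y}\norm{x}\norm{r}$, and
$\norm{\tilde\theta+\hat\theta}\le\bar\theta$ gives
$2\tilde\theta^{\top}\hat\theta\le\bar\theta^{2}-\norm{\tilde\theta}^{2}$.
Now use $\norm{Mr}\ge\underline{\mu}_{y}\norm{r}$ and
$2\norm{x}\norm{r}\le\norm{x}^{2}/\eta+\eta\norm{r}^{2}$, with
$\eta=\eta_{y}$ for the $A_{y}$ term and $\eta=\epsilon_{3}$ for the
$B_{y}$ term. This yields
\begin{align*}
\dot V_{y}\le{}&-c_{x,y}\norm{x}^{2}-c_{r,y}\norm{r}^{2}
-\frac{k_{y+2}}{2}\norm{\tilde\theta}^{2}\\
&+\frac{\bar\varepsilon^{2}}{2k_{y}}
+\frac{k_{y+2}}{2}\bar\theta^{2}+w_{y}.
\end{align*}
Sum over $y$ and apply (\ref{eq:rho}), which holds by
Lemma~\ref{lem:residual} when $\rho\ge\rho_{0}$. Since
$\rho(\norm{\zeta})\le\lambda_{3}-\lambda_{4}$ on $\mathcal{D}$,
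\begin{equation}
\dot V\le-\big(\lambda_{3}-\rho(\norm{\zeta})\big)\norm{\zeta}^{2}
+\upsilon\le-\frac{\lambda_{4}}{\lambda_{2}}V+\upsilon.
\label{eq:decay}
\end{equation}

The closed loop has a right-hand side that is continuous in time and
state. Hence solutions exist, and a maximal solution can end in finite
time only by becoming unbounded \cite[Ch.~1]{Coddington}. Take a
maximal solution with $\zeta(t_{0})\in\mathcal{S}$, and let $[t_{0},T)$
be the largest interval on which it exists with
$\norm{\zeta}<c_{\zeta}$. Integrating (\ref{eq:decay}) and using
(\ref{eq:sandwich}) gives (\ref{eq:main}) on $[t_{0},T)$. By
(\ref{eq:main}) and the definition of $\mathcal{S}$,
\[
\sup_{[t_{0},T)}\norm{\zeta}\le\sqrt{\lambda_{2}/\lambda_{1}}\,
\max\big\{\norm{\zeta(t_{0})},\sqrt{\upsilon/\lambda_{4}}\big\}
<c_{\zeta}.
\]
The solution can therefore neither end nor reach the boundary of
$\mathcal{D}$ at a finite $T$, so $T=\infty$. Finally, the listed
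signals are continuous functions of
$(\kappa_{y},r_{y},\hat\theta_{y})_{y=1,2}$, which remains in a compact
set.
\end{IEEEproof}

The rest of the paper compares Theorem~\ref{thm:main} with
\cite{Fallin} and examines its gain condition. None of it is used in
the proof above.

\begin{rem}\label{rem:source}
In \cite{Fallin}, $\rho$ is a strictly increasing function whose
existence is asserted within the proof. Its only role is to ensure
\begin{equation}
\sum_{y}r_{y}^{\top}M_{y}\chi_{y}\le
\delta+\rho(\norm{\zeta})\norm{\zeta}^{2}.\label{eq:rho-old}
\end{equation}
That proof also replaces $-\mathcal{J}\hat\theta_{y}$ by
$\mathcal{J}\tilde\theta_{y}$ in the stacked update laws. This is valid
exactly when $\mathcal{J}\theta_{y}^{*}=0$, that is, when all nodes
have the same ideal weights. In that case
$\tilde\theta_{y}^{\top}\mathcal{J}\hat\theta_{y}\le0$, so
(\ref{eq:rho-old}) implies (\ref{eq:rho}), and Theorem~\ref{thm:main}
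applies with the same $\rho$ and the same set $\mathcal{S}$.

For general ideal weights, (\ref{eq:rho-old}) alone does not imply
(\ref{eq:main}), as Section~\ref{sec:example} shows. The second entry
of $\rho_{0}$ accounts for the missing term and leaves $\upsilon$
unchanged. Alternatively, since
$4\tilde\theta_{y}^{\top}\mathcal{J}\hat\theta_{y}\le
\theta_{y}^{*\top}\mathcal{J}\theta_{y}^{*}$, any $\rho$ satisfying
(\ref{eq:rho-old}) may be kept if
$\frac14\sum_{y}k_{y+2}\theta_{y}^{*\top}\mathcal{J}\theta_{y}^{*}$ is
added to $\delta$, and hence to $\upsilon$. The analogous term is
retained in \cite{Gardenswartz}, where it enlarges the ultimate bound.
\end{rem}

\begin{rem}
For the GNN and GAT, $\rho$ can be taken to be a polynomial. The output
of layer $0$ is bounded, so the later layers are smooth functions
evaluated on a compact set. For bounded weights, the derivative of
layer $0$ with respect to its weights is $O(1+\norm{\kappa})$ for the
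GNN. For the GAT it is $O(1+\norm{\kappa}^{2})$, because the softmax
has a bounded Jacobian and the scores have weight gradients of size
$O(1+\norm{\kappa})$. By the chain rule and (\ref{eq:chi}), $m_{y}(s)$
is $O(1+s)$ or $O(1+s^{2})$. Thus $\rho_{0}$ lies below a polynomial of
degree two or four, respectively, at any depth.
\end{rem}

Feedback gain in excess of $\lambda_{3}$ is subtracted in $\rho_{0}$.
This makes the result semi-global.

\begin{cor}\label{cor:semi}
Let Assumptions \ref{ass:target} and \ref{ass:graph} hold, and let $f$
be locally Lipschitz. Fix the $C^{1}$ networks, $\mathcal{P}$,
$\bar\theta$, $\alpha_{y}$, $\Gamma_{y}$, $k_{3}$, $k_{4}$, a radius
$\mathtt{R}>0$, and
$0<\lambda_{4}<\min\{\alpha_{1},\alpha_{2},k_{3}/2,k_{4}/2\}$. There
exist $\epsilon_{1},\ldots,\epsilon_{4}$ such that, for all
sufficiently large $k_{1}$ and $k_{2}$, the hypotheses of
Theorem~\ref{thm:main} hold with an affine $\rho$, and $\mathcal{S}$
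contains the ball of radius $\mathtt{R}$ about the origin.
\end{cor}
\begin{IEEEproof}
The constants are selected in the Appendix.
\end{IEEEproof}

\section{An Example}\label{sec:example}

This example shows that (\ref{eq:rho}) cannot be replaced by
(\ref{eq:rho-old}) in Theorem~\ref{thm:main}. Let $n=p=1$ and
$\phi_{y,i}=\theta_{y,i}$, so that each network consists of its output
bias. Then $\chi_{y}\equiv0$, and (\ref{eq:rho-old}) holds for every
$\rho$.

Take the complete graph on four nodes, with all $b_{i}=1$,
$\Gamma_{y}=I$, $\alpha_{y}=1$, and $\mathcal{P}\le0$ on $[-2,2]$. Then
$\lambda_{1}=1/2$. Let $f\equiv0$ and $q_{0}\equiv0$, and let $h$ be
constant. Set $\theta_{1}^{*}=0$, $\theta_{2}^{*}=[1,0,0,0]^{\top}$,
$\bar\theta=1$, $k_{3}=0.1$, $k_{4}=1$, $\delta=0.04$, and
$\lambda_{4}=0.01$. For suitable $\epsilon_{1},\epsilon_{2},k_{1}$ and
all large $k_{2}$, we have $\lambda_{3}=0.05$ and $\upsilon\le0.6$.
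With $\rho(s)=\epsilon s$ and $\epsilon$ small, (\ref{eq:gain}) holds
and $0\in\mathcal{S}$. For $t_{0}=0$ and $\zeta(0)=0$, (\ref{eq:main})
would give $\norm{\zeta(t)}^{2}\le\upsilon t/\lambda_{1}$, and so
$\norm{\zeta(0.2)}^{2}\le0.24$.

However, $\hat\theta_{2}$ remains in $\Pi^{4}$, and
\[
\tfrac12\tfrac{d}{dt}\big(\norm{x_{2}}^{2}+\norm{r_{2}}^{2}\big)
\le\frac{\norm{h\mathbf{1}-\hat\theta_{2}}^{2}}{4(k_{2}-1)}.
\]
Hence $r_{2}\to0$ uniformly on $[0,0.2]$ as $k_{2}\to\infty$. The
projection then stays inactive, and
$\hat\theta_{2}(t)\to e^{-(I+\mathcal{L}_{G})t}\theta_{2}^{*}$. The
component of $\theta_{2}^{*}$ orthogonal to $\mathbf{1}$ has squared
norm $3/4$, and $I+\mathcal{L}_{G}$ multiplies it by $5$. Therefore
\[
\lim_{k_{2}\to\infty}\norm{\tilde\theta_{2}(0.2)}^{2}
\ge\tfrac34(1-e^{-1})^{2}>0.29,
\]
and (\ref{eq:main}) fails for large $k_{2}$.

\section{Conclusion}

The exponential estimate of \cite{Fallin} follows from one energy
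computation, shared by the observer and the controller, and a bound on
a continuous residual over a compact set. Under the stated assumptions
and gain condition, the argument applies to every $C^{1}$ architecture
and allows the ideal weights to differ between nodes. Closed-form
Jacobians remain useful for implementing the update laws, but the
stability proof needs neither these formulas nor any second derivative
of the network.

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:residual}]
Let $s=\norm{\zeta}$. By (\ref{eq:inputs}),
$\norm{M_{y}\chi_{y}}\le m_{y}(s)$. Since $\mathcal{J}$ is positive
semidefinite,
$\tilde\theta_{y}^{\top}\mathcal{J}\hat\theta_{y}\le
\tilde\theta_{y}^{\top}\mathcal{J}\theta_{y}^{*}\le
\Delta\norm{\tilde\theta_{y}}$. Applying $a\le\delta/4+a^{2}/\delta$
twice gives
\begin{align*}
w_{y}&\le\frac{\delta}{2}+\frac{m_{y}(s)^{2}}{\delta}\norm{r_{y}}^{2}
+\frac{k_{y+2}^{2}\Delta^{2}}{\delta}\norm{\tilde\theta_{y}}^{2}\\
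&\le\frac{\delta}{2}+(c_{r,y}-\lambda_{3})\norm{r_{y}}^{2}
+\rho_{0}(s)\big(\norm{r_{y}}^{2}+\norm{\tilde\theta_{y}}^{2}\big).
\end{align*}
Summing over $y$ and using $0\le\rho_{0}(s)\le\rho(s)$ yields
(\ref{eq:rho}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:semi}]
Fix $\lambda$ with
$\lambda_{4}<\lambda<\min\{\alpha_{1},\alpha_{2},k_{3}/2,k_{4}/2\}$, and
let $\Delta=\norm{\mathcal{J}}\bar\theta$. Choose $\epsilon_{4}$ so
small that $k_{y+2}^{2}\Delta^{2}/\delta\le(\lambda-\lambda_{4})/2$ for
both $y$. Let
$\upsilon_{0}\triangleq1+\delta+(k_{3}+k_{4})\bar\theta^{2}/2$, and fix
\begin{equation}
c_{\zeta}>\sqrt{\lambda_{2}/\lambda_{1}}\,
\big(\mathtt{R}+\sqrt{\upsilon_{0}/\lambda_{4}}\big).\label{eq:radius}
\end{equation}
For this radius, fix $L$, $\theta_{y}^{*}$, and $\bar\varepsilon_{y}$
satisfying Assumption~\ref{ass:lip} and (\ref{eq:ideal}). Next, choose
$\eta_{1},\eta_{2},\epsilon_{3}$ so large that $c_{x,y}\ge\lambda$.
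None of these choices involves $k_{1}$ or $k_{2}$.

For all large $k_{1}$ and $k_{2}$, we have $\upsilon\le\upsilon_{0}$ and
$c_{r,y}\ge k_{3}/2+m_{y}(c_{\zeta})^{2}/\delta$. Then
$\lambda\le\lambda_{3}\le k_{3}/2$, and
$\rho_{0}\le(\lambda_{3}-\lambda_{4})/2$ on $[0,c_{\zeta}]$. The function
\[
\rho(s)\triangleq\tfrac12(\lambda_{3}-\lambda_{4})(1+s/c_{\zeta})
\]
thus dominates $\rho_{0}$ on $[0,c_{\zeta}]$, and
$\rho(c_{\zeta})=\lambda_{3}-\lambda_{4}$. By (\ref{eq:radius}),
condition (\ref{eq:gain}) holds and $\mathcal{S}$ contains the ball of
radius $\mathtt{R}$.
\end{IEEEproof}

\end{document}
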